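# REALIZED PAYOFFS OF FICTITIOUS PLAY IN CONCAVE–CONVEX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the payoffs actually received along fictitious play in concave–convex zero-sum games. For 1-Lipschitz games in the unit ball of $\mathbb R^d$, the worst-case time needed to bring the average payoff within a fixed small distance of the value is $e^{\Theta(d)}$. The lower bound holds even if, up to that time, best responses are unique and the duality gap is arbitrarily small. On compact convex subsets of a Hilbert space, the average of a continuous payoff converges to the value if one strategy set is finite dimensional or if the payoff function is Lipschitz. For every weaker modulus of continuity we give an infinite dimensional game in which the duality gap tends to zero, while one player falls short of the value by a fixed amount at every stage after the initial one.

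*2020 Mathematics Subject Classification.* Primary: 91A26, 91A05; Secondary: 37A30, 49J35.
*Key words and phrases.* Fictitious play, saddle function, average payoff, lower bound, lacunary series.

## 1. Introduction

This paper asks whether players who learn optimal strategies by fictitious play also earn the value of the game. The procedure is due to Brown [4], and Robinson [14] proved that its empirical strategies become optimal in finite zero-sum games. Its realized payoffs were studied by Rivière [13], by Monderer, Samet and Sela [11] and, in continuous time, by Ostrovski and van Strien [12]. Hofbauer and Sorin [8] treated continuous concave–convex games in finite dimension. They proved that strategies and average payoffs converge under the best response dynamics, and carried both statements over to discrete time, the second as their Proposition 9.

The known lower bounds in zero-sum games concern the strategies. The duality gap of a matrix game may decay at an arbitrarily slow polynomial rate. This was shown with adversarial tie-breaking by Daskalakis and Pan [5], and without ties by Abernethy, Lazarsfeld and Wibisono [1], following Wang [17]. In continuous time, see Ghosh [7] for slow decay of the distance to equilibrium. In a bilinear game the payoffs raise no further difficulty, since their error is bounded by the duality gap.

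We show that concave–convex games behave differently. In dimension $d$ the average payoff can miss the value by an absolute constant after exponentially many stages, although the empirical strategies have been almost optimal from the start. For normalized Lipschitz games this exponential order is exact. On infinite dimensional compact sets the loss can last forever, so Proposition 9 of [8] does not extend to that setting. We also prove that it does extend if one strategy set is finite dimensional or if the payoff function is Lipschitz.

## 2. The main results

Let $X,Y$ be nonempty compact convex subsets of a real Hilbert space. Let $U:X\times Y\to\mathbb R$ be a continuous saddle function, concave in the maximizer's variable $x$ and convex in the minimizer's variable $y$. The game has a value $w$ by [16]. Put
$$A(y)=\max_{x\in X}U(x,y),\qquad B(x)=\min_{y\in Y}U(x,y).$$
A *fictitious play process* is a sequence $(p_n,q_n)_{n\ge0}$ in $X\times Y$ such that, for $n\ge1$,
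$$U(p_n,Q_n)=A(Q_n),\quad U(P_n,q_n)=B(P_n),\qquad\text{where}\quad P_n=\frac1n\sum_{k=0}^{n-1}p_k,\quad Q_n=\frac1n\sum_{k=0}^{n-1}q_k .$$
Its *duality gap* and its *average payoff* are
$$V_n=A(Q_n)-B(P_n),\qquad C_N=\frac1N\sum_{n=1}^NU(p_n,q_n).$$

If $U$ is bilinear, then $U(p_n,q_n)\le(n+1)A(Q_{n+1})-nA(Q_n)$. Summing this inequality and its dual gives the familiar bound
$$|C_N-w|\le(1+1/N)\,V_{N+1}.\tag{1}$$
For continuous time fictitious play, formula (19) of [8] and its dual bound the payoff error at time $T$ by $O(1/T)$ in every finite dimensional concave–convex game, with a constant given by the initial gap. Our first theorem shows that neither estimate survives in discrete time for concave–convex games.

Call a game *normalized of dimension $d$* if $X,Y$ lie in the Euclidean unit ball of $\mathbb R^d$ and $U$ is 1-Lipschitz in each variable.

**Theorem A.** *(i) Let $d\ge14$, $N\ge1$ and $\eta>0$. There are a normalized game of dimension $d$ and a fictitious play process such that both best responses are unique at stages $1,\dots,N$, $V_n\le\eta$ for $1\le n\le N+1$, and*
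$$C_N\le w-\frac{N^{-23/d}}{1200}.$$
*(ii) Every fictitious play process in a normalized game of dimension $d$ satisfies, for $N\ge2$,*
$$|C_N-w|\le81\sqrt{\frac d{\ln N}}.$$

Let $\tau(\varepsilon,d)$ be the first stage from which $|C_N-w|\le\varepsilon$ is guaranteed in all normalized games of dimension $d$. For $d\ge14$ and $0<\varepsilon<1/1200$, Theorem A gives
$$(1200\,\varepsilon)^{-d/23}\le\tau(\varepsilon,d)\le\big\lceil\exp(81^2d/\varepsilon^2)\big\rceil .$$
Thus $\tau(\varepsilon,d)=e^{\Theta(d)}$ for each such fixed $\varepsilon$. The game in (i) depends on $N$, and we do not determine the exact rate in $N$ for fixed $d$.

The second theorem concerns the limit in a single game. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Theorem B.** *(i) Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are compact convex sets $X,Y\subset\ell^2$, a saddle function $U$ whose modulus of continuity is at most a constant multiple of $\omega$, and a fictitious play process along which all best responses are unique, such that*
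$$V_n=\frac{8(2+\ln n)}n\qquad\text{and}\qquad U(p_n,q_n)\le w-\frac34\qquad\text{for all }n\ge1.$$
*(ii) If $U$ is Lipschitz, or if one of $X,Y$ is finite dimensional, then $C_N\to w$ along every fictitious play process.*

When both sets are finite dimensional, (ii) is the statement of [8, Proposition 9]. The argument indicated there compares the moves $p_n,q_n$ with the velocities of a nearby continuous trajectory. The underlying approximation theorem controls positions uniformly but velocities only weakly, which does not suffice to pass to the limit in $U(p_n,q_n)$. We therefore give an independent proof, which confirms that proposition.

The lower bounds are proved in Section 4 and the convergence statements in Section 5.

## 3. Auxiliary sequences

### 3.1. Lacunary kernels

Both examples use a sum of oscillations on widely separated time scales. Each oscillation has mean zero, but together their partial sums keep one sign. This idea comes from Besicovitch's cylinder transformations [3]; see also [6].

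**Lemma 1.** *Let $c_j>0$ and $\theta_j\in(0,\pi/2]$ be finite or infinite sequences with $\sum_jc_j\theta_j\le\pi$. Put*
$$\psi(J)=\sum_jc_j\sin^2(J\theta_j)\quad(J\in\mathbb Z),\qquad\sigma=\psi(1).$$
*There are vectors $u_n,v_n$ of squared norm at most $\pi$, lying in a compact subset of $\ell^2$ (of $\mathbb R^{2L}$ if there are $L$ terms), such that $\langle u_n,v_k\rangle=\psi(n-k)-\psi(n-k-1)$. In particular $\langle u_n,v_n\rangle=-\sigma$, $\psi(J)\le\pi|J|$, and for $s\le m$*
$$\sum_{k=s}^{m-1}\langle u_n,v_k\rangle=\psi(n-s)-\psi(n-m),\qquad\sum_{k=s}^{m-1}\langle u_k,v_n\rangle=\psi(n+1-m)-\psi(n+1-s).\tag{2}$$

*Proof.* Let the $j$th pairs of coordinates of $u_n$ and $v_k$ be
$$\sqrt{c_j\sin\theta_j}\,\big(\sin(2n-1)\theta_j,\,-\cos(2n-1)\theta_j\big),\qquad\sqrt{c_j\sin\theta_j}\,\big(\cos2k\theta_j,\,\sin2k\theta_j\big).$$
The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives the inner products. A product of circles with square summable radii is compact. Finally, the sums in (2) telescope and $\psi$ is even. □

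We need two choices of $\psi$.

**Lemma 2.** *Let $K\ge16$ and $L\ge1$ be integers and $r=8L$. Take $c_j=K^j(2^{-j}+1/L)$ and $\theta_j=\pi/(2K^j)$ for $1\le j\le L$. Then Lemma 1 applies, $1/(2K)\le\sigma\le4/K$, and*
$$\psi(J)\ge\sigma\big(1+\lfloor J/r\rfloor\big)\qquad\text{for }1\le J\le K^L.\tag{3}$$

*Proof.* Clearly $\sum c_j\theta_j\le\pi$. We use $t\le\sin(\pi t/2)\le\pi t/2$ on $[0,1]$. The first term of $\psi(1)$ is at least $1/(2K)$, and
$$\sigma\le\frac32\cdot\frac{\pi^2}4\cdot\frac1{K-1}\le\frac4K.$$
Each term of $\psi$ increases on $[0,K]$, which proves (3) for $J<8$. For $J\ge8$ choose $j\in\{1,\dots,L\}$ with $K^{j-1}\le J\le K^j$. Then $2^{-j}J\ge4$, and the $j$th term of $\psi(J)$ is at least
$$\Big(2^{-j}+\frac1L\Big)\frac{J^2}{K^j}\ge\Big(2^{-j}+\frac1L\Big)\frac JK\ge\frac4K\Big(1+\frac J{4L}\Big)\ge\sigma\Big(1+\frac Jr\Big).\qquad\square$$

**Lemma 3.** *Take $c_j=1$ and $\theta_j=\pi/2^j$ for all $j\ge1$. Then $\psi(J)\ge\sigma\ge3/2$ for $J\ne0$, and*
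$$|\psi(n)-\psi(n-m)|\le4(1+\ln m)\qquad(n\in\mathbb Z,\ m\ge1).\tag{4}$$

*Proof.* For odd $J$ the first two terms are $1$ and $1/2$. Hence $3/2\le\sigma\le3/2+\pi^2/48<2$. For odd $J\ge3$, the index $j\ge3$ with $2^{j-2}<J\le2^{j-1}$ contributes at least another $1/2$, so $\psi(J)\ge2$. Since $\psi(2J)=\psi(J)=\psi(-J)$, the first claim follows. The left side of (4) is at most
$$\sum_j\min(1,\pi m2^{-j})\le\log_2(\pi m)+2\le4(1+\ln m).\qquad\square$$

### 3.2. Stationary sequences

The next lemma is the reason why a permanent loss is impossible in finite dimension. Its proof uses Loynes' construction of a stationary queue [10].

**Lemma 4.** *Let $(\xi_n,z_n)_{n\in\mathbb Z}$ be a stationary ergodic sequence, with $\xi_n$ in a finite dimensional space, $z_n$ in its dual, and $z_0$ integrable. Assume that almost surely*
$$\langle\xi_0,\mathbb Ez_0\rangle=0\qquad\text{and}\qquad\sum_{k=s}^{n-1}\langle\xi_n,z_k\rangle\ge0\quad\text{for all }s<n.$$
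*Then $\langle\xi_0,z_0\rangle\le0$ almost surely.*

*Proof.* Let $Z$ be the closed convex hull of the support of the law of $\xi_0$. Then $\langle\xi,\mathbb Ez_0\rangle=0$ for all $\xi\in Z$. Define convex functions on $Z$ by
$$G_n(\xi)=\sup_{s\le n}\Big(-\sum_{k=s}^{n-1}\langle\xi,z_k\rangle\Big)\in[0,\infty].$$
They satisfy $G_n(\xi_n)=0$ and $G_{n+1}(\xi)=\big(G_n(\xi)-\langle\xi,z_n\rangle\big)^+$. So the set on which $G_n$ is finite does not depend on $n$, and it contains the convex hull of all the $\xi_k$. By ergodicity this hull is almost surely dense in $Z$. As the dimension is finite, it contains the relative interior $\operatorname{ri}Z$.

Fix $\xi\in\operatorname{ri}Z$. The variables
$$\rho_n=\big(\langle\xi,z_n\rangle-G_n(\xi)\big)^+=G_{n+1}(\xi)-G_n(\xi)+\langle\xi,z_n\rangle$$
are stationary, and integrable since $0\le\rho_n\le|\langle\xi,z_n\rangle|$. By the ergodic theorem, $(G_n(\xi)-G_0(\xi))/n\to\mathbb E\rho_0$ almost surely. This quotient also tends to $0$ in probability, because $G_n(\xi)$ is finite and stationary. Hence $\rho_0=0$ almost surely, that is,
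$$\langle\xi,z_0\rangle\le G_0(\xi).$$

Almost surely this holds on a countable dense subset of $\operatorname{ri}Z$, and then on all of $\operatorname{ri}Z$, where $G_0$ is continuous. Fix $\bar\xi\in\operatorname{ri}Z$ and take $\xi=(1-t)\xi_0+t\bar\xi$ with $0<t<1$. Convexity gives $\langle\xi,z_0\rangle\le tG_0(\bar\xi)$. Let $t\downarrow0$. □

## 4. Lower bounds

### 4.1. Finite dimension

We first allow ties. The empirical strategies can then be exactly optimal at every stage.

**Proposition 5.** *Let $K\ge16$, $L\ge1$ and $1\le N\le K^L$ be integers. There are a saddle function $U$ on $\mathbb R^{10L+1}\times\mathbb R^{10L+1}$, 4-Lipschitz in each variable, and points $p_n,q_n$ $(0\le n\le N)$ of squared norm at most $\pi+1$, such that*
$$U(x,Q_m)\le0\le U(P_m,y)\qquad\text{for all }x,y\text{ and }1\le m\le N+1,\tag{5}$$
$$U(p_m,Q_m)=U(P_m,q_m)=0\qquad\text{for }1\le m\le N,\tag{6}$$
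*and $C_N\le-1/(4K)$.*

*Proof.* Use the data of Lemma 2 and put $T=\lceil(N+1)/2\rceil$. Call the stages $0\le n<T$ *idle* and the stages $T\le n\le N$ *active*. The number of active stages lies between $N/2$ and $T$. Let $e_n$ be the standard basis vector of $\mathbb R^r$ indexed by $n$ modulo $r$. For active $n$ set
$$\alpha_n=\frac{\psi(n-T)}T,\qquad\beta_n=\frac{\psi(n+1-T)-\sigma\big(1+\lfloor(n-T)/r\rfloor\big)}T.$$
By (3) and Lemma 1, both numbers lie in $[0,\pi]$.

Define moves $p_n,q_n$ and slopes $\ell_n,h_n$ in $\mathbb R^{2L}\times\mathbb R\times\mathbb R^r$ as follows.

| | $p_n$ | $q_n$ | $\ell_n$ | $h_n$ |
|---|---|---|---|---|
| $n$ idle | $(0,1,0)$ | $(0,1,0)$ | $0$ | $0$ |
| $n$ active | $(u_n,0,e_n)$ | $(v_n,0,0)$ | $(u_n,-\alpha_n,0)$ | $(v_n,\beta_n,\sigma e_n)$ |

All slopes have norm at most $4$, and inspection of the four cases gives
$$\langle\ell_k,q_n\rangle\le\langle p_k,h_n\rangle\qquad\text{for all }k,n.\tag{7}$$

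We claim that for $0\le n\le N$ and $1\le m\le N+1$,
$$\langle\ell_n,Q_m\rangle\le0\le\langle P_m,h_n\rangle,\qquad\text{with equalities if }m=n.\tag{8}$$
This is clear if $n$ is idle or $m<T$. Otherwise (2) gives
$$m\langle\ell_n,Q_m\rangle=-T\alpha_n+\psi(n-T)-\psi(n-m)=-\psi(n-m),$$
$$m\langle P_m,h_n\rangle=\psi(n+1-m)-\sigma+\sigma\Big(\#\{T\le k<m:\ k\equiv n \bmod r\}-\lfloor(n-T)/r\rfloor\Big).$$
For $m>n$ the last bracket is at least $1$, so the second expression is nonnegative. For $m\le n$ the bracket equals $-\lfloor(n-m)/r\rfloor$. The expression is then nonnegative by (3), and it is zero for $m=n$. This proves (8).

Let $\Gamma$ be the convex hull of the pairs $(p_k,\ell_k)$, $0\le k\le N$, and $(P_m,0)$, $1\le m\le N+1$. Define
$$U(x,y)=\max_{(x',\ell)\in\Gamma}\big(\langle\ell,y\rangle-4\|x-x'\|\big).$$
This is convex in $y$, being a maximum of affine functions. It is concave in $x$, since the maximand is jointly concave in $(x,x',\ell)$. It is 4-Lipschitz in each variable.

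By (8), $U(x,Q_m)\le0$ for all $x$, and $U(p_m,Q_m)\ge\langle\ell_m,Q_m\rangle=0$. The pair $(P_m,0)$ shows that $U(P_m,y)\ge0$ for all $y$.

Now suppose that $f$ is affine and 4-Lipschitz, and that $\langle\ell,q_n\rangle\le f(x')$ at each generator $(x',\ell)$ of $\Gamma$. The inequality then holds on all of $\Gamma$, and so $U(\cdot,q_n)\le f$. By (7) and (8) this applies to $f=\langle\cdot,h_n\rangle$. Thus $U(P_n,q_n)\le0$, which completes (5) and (6).

For active $n$ the same observation applies to
$$f(x)=\langle x,h_n\rangle+\sigma\big(1-2\langle x,(0,0,e_n)\rangle\big),$$
whose slope has the same norm as $h_n$. Indeed, if $k$ is active and $k\equiv n \bmod r$, then $f(p_k)=\langle u_k,v_n\rangle=\langle\ell_k,q_n\rangle$. At the other $p_k$ the added term is nonnegative. It is also nonnegative at each $P_m$, since at most half of the first $m$ stages are active. Therefore
$$U(p_n,q_n)\le f(p_n)=\langle u_n,v_n\rangle=-\sigma .$$
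At idle stages $(p_n,q_n)=(P_1,Q_1)$, and the payoff is $0$ by (5). Hence $C_N\le-\sigma/2\le-1/(4K)$. □

*Proof of Theorem A(i).* Apply Proposition 5 with
$$L=\Big\lfloor\frac{d-4}{10}\Big\rfloor\ge\frac d{23},\qquad K=\max\big(16,\lceil N^{1/L}\rceil\big)\le16N^{23/d}.$$

We remove the ties with three more coordinates. Put $t_0=(1,0,0)$ and $t_n=(0,1/n,1/n^2)$ for $n\ge1$, and let
$$W(\xi,\zeta)=(2\xi_2\zeta_1-\xi_3)-(2\zeta_2\xi_1-\zeta_3),\qquad\xi,\zeta\in[0,1]^3.$$
The function $W$ is antisymmetric and bounded by $3$ in absolute value. In each variable it is affine and 3-Lipschitz. If $\zeta$ is the mean of $t_0,\dots,t_{m-1}$, then $\zeta_1=1/m$ and
$$W(t_0,\zeta)\le\zeta_3,\qquad W(t_n,\zeta)=\zeta_3+\frac1{m^2}-\Big(\frac1n-\frac1m\Big)^2\quad(n\ge1).$$
So $n=m$ is the unique maximizer of $W(t_n,\zeta)$ and the unique minimizer of $W(\zeta,t_n)$.

Let $X$ and $Y$ be the convex hulls of the points $(p_n,t_n)$ and $(q_n,t_n)$, $0\le n\le N$. Consider on $X\times Y$ the payoff $U(x,y)+\varepsilon W(\xi,\zeta)$, where
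$$0<6\varepsilon\le\min\big(\eta,1/(20K)\big).$$
By (5), (6) and the preceding calculation, these points form the stages $0,\dots,N$ of a fictitious play process with unique best responses. Continue it by arbitrary best responses.

By (5), the duality gap is at most $6\varepsilon$ up to stage $N+1$, and $|w|\le3\varepsilon$. Hence
$$C_N-w\le-\frac1{4K}+6\varepsilon\le-\frac1{5K}.$$
The strategy sets lie in the ball of radius $3$ of $\mathbb R^{10L+4}\subset\mathbb R^d$, and the payoff is 5-Lipschitz in each variable. Dividing strategies by $3$ and payoffs by $15$ gives a normalized game with $C_N-w\le-1/(75K)\le-N^{-23/d}/1200$. □

### 4.2. Infinite dimension

In infinite dimension each stage can have its own coordinate, and no idle stages are needed.

*Proof of Theorem B(i).* Use the data of Lemma 3. Put $a_0=0$ and, for $n\ge1$,
$$a_n=4(2+\ln n),\qquad\alpha_n=\frac{a_n-\psi(n)}n,\qquad\beta_n=\frac{a_n+\sigma-\psi(n+1)}n.$$
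By Lemma 3, $\alpha_n$ and $\beta_n$ lie in $[0,a_n/n]$. For $n,k\ge0$ let
$$E(n,k)=\begin{cases}\alpha_n&k<n,\\0&k=n,\\-\beta_k&k>n.\end{cases}$$

*The game.* We may assume $\omega(1)=1$. Set
$$s_n=\frac1{n+1},\qquad\lambda_n=\max\Big(s_n^{1/4},\frac{s_n}{\omega(s_n)}\Big),$$
so that $\lambda_n\to0$. With $(e_n)_{n\ge0}$ an orthonormal basis of $\ell^2$, define
$$p_n=(u_n,\lambda_ne_n),\qquad q_n=(v_n,\lambda_ne_n)\qquad\text{in }\ell^2\oplus\ell^2\cong\ell^2 .$$
Both sequences are relatively compact, so their closed convex hulls $X$ and $Y$ are compact. Write $x\in X$ as $(\hat x,\sum_n\lambda_nx_ne_n)$. Then $x_n\ge0$ and $\sum x_n\le1$. With the same notation on $Y$, let
$$U(x,y)=\langle\hat x,\hat y\rangle+\sum_{n,k}E(n,k)\,x_ny_k+\sigma\sum_ny_n\min(x_n,s_n).\tag{9}$$
This function is concave in $x$ and affine in $y$.

*Continuity.* Put $\varepsilon_0=a_1$ and $\varepsilon_n=a_n/n$ for $n\ge1$. This sequence is nonincreasing, so $|E(n,k)|\le\min(\varepsilon_n,\varepsilon_k)$. Also $s_n\le\varepsilon_n$. Since $\sum(\varepsilon_n/\lambda_n)^2<\infty$, the Cauchy–Schwarz inequality gives a constant $c$ with
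$$\sum_n\varepsilon_n|x_n-x_n'|\le c\|x-x'\|$$
on $X$, and likewise on $Y$. So the first two terms of (9) are Lipschitz, and the third is Lipschitz in $y$.

If $x$ moves by a distance $t$, the third term changes by at most $\sigma\sup_n\min(t/\lambda_n,s_n)$. For $t\le s_n$, concavity of $\omega$ gives $t/\lambda_n\le t\,\omega(s_n)/s_n\le\omega(t)$. For $t>s_n$ we have $s_n\le\omega(s_n)\le\omega(t)$. Since $t=O(\omega(t))$ on bounded intervals, $U$ has the required modulus.

*Best responses.* Fix $m\ge1$. Let $F(x)$ be the continuous affine function obtained from $mU(x,Q_m)$ on replacing $\min(x_n,s_n)$ by $x_n$. Then $mU(\cdot,Q_m)\le F$, with equality at $p_m$. Let $F'(y)=-mU(P_m,y)$, which is also continuous and affine. In computing $F'$, note that $\min(1/m,s_n)=1/m$ for $n<m$.

For $n\ge m$ put $t=m/n$. Then (2) yields
$$\begin{aligned}F(p_n)&=(1-t)\big(\psi(n)-\psi(n-m)\big)+t\big(a_n-\psi(n-m)\big),\\F'(q_n)&=(1-t)\big(\psi(n+1)-\psi(n+1-m)\big)+t\big(a_n+\sigma-\psi(n+1-m)\big).\end{aligned}$$
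Both equal $a_m$ if $n=m$. If $n>m$, Lemma 3 bounds both by
$$4(1-t)(1+\ln m)+ta_n=a_m-4(1-t+t\ln t).$$
The last bracket is positive and decreasing on $(0,1)$, and $t\le m/(m+1)$.

For $n<m$, split the sums over $k<m$ at $k=n$. This gives
$$\begin{aligned}F(p_n)&=a_n+\sigma-\psi(m-n)-\sum_{n<k<m}\beta_k,\\F'(q_n)&=a_n-\psi(m-n-1)-\sum_{n<k<m}\alpha_k .\end{aligned}$$
By Lemma 3 both are at most $a_n\le a_{m-1}<a_m$.

Thus $\sup_{n\ne m}F(p_n)<a_m=F(p_m)$, and the same holds for $F'$ and the $q_n$. Every point of $X$ is a convex combination of $p_m$ and a point in the closed convex hull of the other $p_n$, and similarly for $Y$. It follows that $p_m$ and $q_m$ are the unique best responses to $Q_m$ and $P_m$, and that
$$A(Q_m)=\frac{a_m}m,\qquad B(P_m)=-\frac{a_m}m.$$
Hence $w=0$ and $V_m=8(2+\ln m)/m$. Finally, for $n\ge1$,
$$U(p_n,q_n)=-\sigma+\frac\sigma{n+1}\le-\frac34.\qquad\square$$

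## 5. Convergence theorems

In this section we subtract a constant from $U$ so that $w=0$. Given a fictitious play process, write for $n\ge1$
$$a_n=nA(Q_n)\ge0,\qquad b_n=nB(P_n)\le0,\qquad g_n=a_{n+1}-a_n,\qquad g_n'=b_{n+1}-b_n .$$
Both proofs test the current best response against earlier empirical strategies, in the spirit of the "be the leader" inequality of online learning [9].

### 5.1. Lipschitz payoffs

Assume that $X,Y$ lie in the unit ball and that $U$ is 1-Lipschitz in each variable. Comparison with optimal strategies gives $|U|\le2$.

The function $y\mapsto\min_{y'\in Y}\big(U(p_n,y')+\|y-y'\|\big)$ is a convex 1-Lipschitz extension of $U(p_n,\cdot)$. Hence $U(p_n,\cdot)$ has a subgradient $\ell_n$ at $Q_n$ with $\|\ell_n\|\le1$. Likewise $U(\cdot,q_k)$ has a supergradient $h_k$ at $P_k$ with $\|h_k\|\le1$. For $n,k\ge1$ define
$$M(n,k)=A(Q_n)+\langle\ell_n,q_k-Q_n\rangle,\qquad M'(n,k)=B(P_k)+\langle h_k,p_n-P_k\rangle .$$
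Then
$$-2\le M(n,k)\le U(p_n,q_k)\le M'(n,k)\le2,$$
so $D=M'-M$ has entries in $[0,4]$. The matrix $D$ measures the disagreement between the two players' linearizations of the game. Its diagonal supplies the term missing from (1). Put
$$\delta_N=\frac1N\sum_{n=1}^ND(n,n),\qquad S_T=\sum_{\substack{1\le n,k\le N\\|n-k|<T}}D(n,k).$$

**Lemma 6.** *For $N\ge2$ one has $|C_N|\le\delta_N+21/\ln N$, and there is an integer $T\in[1,N]$ with $S_T\le92NT/\ln N$.*

*Proof.* The affine function $y\mapsto A(Q_n)+\langle\ell_n,y-Q_n\rangle$ lies below $A$ on $Y$. So its sum over $q_0,\dots,q_{m-1}$ is at most $a_m$, with equality for $m=n$. Subtracting these relations, and arguing dually, we get for $1\le s<n$
$$\sum_{k=s}^{n-1}\big(M(n,k)-g_k\big)\ge0,\qquad\sum_{k=s}^{n-1}\big(g_k'-M'(k,n)\big)\ge0,\tag{10}$$
and for $n\ge1$
$$M(n,n)\le g_n\le M(n+1,n),\qquad M'(n,n+1)\le g_n'\le M'(n,n).\tag{11}$$
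In particular $|g_n|,|g_n'|\le2$.

The weights $1/(n-k)$ increase with $k<n$. So a nonnegative combination of the inequalities (10) gives
$$\sum_{1\le k<n\le N}\frac{M(n,k)-M'(k,n)}{n-k}\ge\sum_{k=1}^N(g_k-g_k')H_{N-k}\ge H_N(N+1)V_{N+1}-8N,\tag{12}$$
where $H_j=\sum_{i=1}^j1/i$. For the last step we used
$$\sum_{k=1}^N(H_N-H_{N-k})=N,\qquad\sum_{k=1}^N(g_k-g'_k)=(N+1)V_{N+1}-V_1,\qquad H_NV_1\le4N .$$

Hilbert's inequality, with Schur's constant [15], states that
$$\Big|\sum_{n\ne k}\frac{s_nt_k}{n-k}\Big|\le\pi\Big(\sum s_n^2\Big)^{1/2}\Big(\sum t_k^2\Big)^{1/2}.$$
It extends coordinatewise to inner products of vectors. Since $M(n,k)=\langle\ell_n,q_k\rangle+c_n$ with $|c_n|\le3$, we obtain
$$\Big|\sum_{1\le k<n\le N}\frac{M(n,k)-M(k,n)}{n-k}\Big|\le4\pi N,$$
and the same holds for $M'$. Thus, at a cost of $4\pi N$, we may replace in (12) either $M(n,k)$ by $M(k,n)$, or $M'(k,n)$ by $M'(n,k)$. As $8+4\pi<21$ and $D\ge0$, the two resulting inequalities imply
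$$(N+1)V_{N+1}\le\frac{21N}{\ln N},\qquad\sum_{\substack{1\le n,k\le N\\n\ne k}}\frac{D(n,k)}{|n-k|}\le42N.\tag{13}$$

By (11),
$$g_n'-D(n,n)\le U(p_n,q_n)\le g_n+D(n,n).$$
Both $\sum_{n=1}^Ng_n$ and $-\sum_{n=1}^Ng_n'$ are at most $(N+1)V_{N+1}$, so the first claim follows from (13).

For the second, let $T$ run through the powers $1,2,4,\dots$ not exceeding $N$. There are more than $\ln N$ of them. The sum of $1/T$ over those exceeding $i$ is at most $2$ if $i=0$, and at most $2/i$ if $i\ge1$. By (13),
$$\sum_T\frac{S_T}T\le2\cdot4N+2\cdot42N=92N.\qquad\square$$

*Proof of Theorem A(ii).* Take $T$ from Lemma 6. Divide $\{1,\dots,N\}$ into at most $2N/T$ intervals of at most $T$ elements each. Let $D_T$ be the corresponding block diagonal part of $D$. Each block has rank at most $2d+2\le4d$.

Every real square matrix satisfies $(\text{trace})^2\le\text{rank}\times(\text{sum of squared entries})$; compare Alon [2] for this way of using the rank. Since $0\le D\le4$,
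$$(N\delta_N)^2\le\frac{8dN}T\cdot4S_T\le\frac{2944\,dN^2}{\ln N}.$$
So $\delta_N\le55\sqrt{d/\ln N}$. Also $21/\ln N\le26/\sqrt{\ln N}$ for $N\ge2$, and Lemma 6 gives the result. □

*Proof of Theorem B(ii) for Lipschitz $U$.* After rescaling, Lemma 6 applies. Fix $\theta>0$ and partition $X\times Y$ into finitely many cells of diameter at most $\theta$, say $r$ of them. If $(p_n,q_n)$ and $(p_k,q_k)$ lie in the same cell, then
$$D(n,k)+D(k,n)\ge D(n,n)+D(k,k)-4\theta .$$

Let $I=\{1\le n\le N:D(n,n)\ge4\theta\}$. The cells and the intervals of the previous proof split $I$ into at most $2rN/T$ classes. Hence at least $|I|^2T/(2rN)$ ordered pairs belong to a common class, and
$$\frac{\theta|I|^2T}{rN}\le S_T\le\frac{92NT}{\ln N}.$$
Thus $|I|/N\to0$ and $\limsup\delta_N\le4\theta$. As $\theta$ is arbitrary, $C_N\to0$. □

### 5.2. Continuous payoffs

If $U$ is only continuous, its subgradients may be unbounded. We use instead the inequalities
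$$\sum_{k=s}^{n-1}g_k\le(n-s)\,U(p_n,\bar q_{s,n}),\qquad\sum_{k=s}^{n-1}g_k'\ge(n-s)\,U(\bar p_{s,n},q_n)\qquad(1\le s<n),\tag{14}$$
where $\bar p_{s,n},\bar q_{s,n}$ are the means of the moves at stages $s,\dots,n-1$. The first follows from convexity, since
$$a_n=nU(p_n,Q_n)\le sU(p_n,Q_s)+(n-s)U(p_n,\bar q_{s,n})$$
and $sU(p_n,Q_s)\le a_s$. The second is dual. We first study stationary solutions of (14).

**Proposition 7.** *Let $(p_n,q_n,g_n,g_n')_{n\in\mathbb Z}$ be a stationary ergodic sequence in $X\times Y\times\mathbb R^2$, with $g_0,g_0'$ integrable, which almost surely satisfies (14) for all integers $s<n$. Then $\mathbb Eg_0\le\mathbb Eg_0'$. If both expectations equal $\gamma$ and $X$ is finite dimensional, then $\mathbb EU(p_0,q_0)=\gamma$.*

*Proof.* Let $\mu,\nu$ be the laws of $p_0,q_0$. Denote their barycenters by $\bar x,\bar y$ and the closed convex hulls of their supports by $X_0,Y_0$. By the ergodic theorem and compactness, $\bar p_{s,0}\to\bar x$ and $\bar q_{s,0}\to\bar y$ almost surely as $s\to-\infty$. So (14) gives $U(p_0,\bar y)\ge\mathbb Eg_0$ and $U(\bar x,q_0)\le\mathbb Eg'_0$ almost surely. Since $U$ is a continuous saddle function,
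$$U(p,\bar y)\ge\mathbb Eg_0\quad(p\in X_0),\qquad U(\bar x,q)\le\mathbb Eg_0'\quad(q\in Y_0).\tag{15}$$
Taking $p=\bar x$ and $q=\bar y$ proves the first claim.

Under the additional assumptions, consider the concave function $\Phi(p)=\int U(p,q)\,d\nu(q)$ on $X_0$. By (15) and Jensen's inequality, $\Phi\ge\gamma$ and $\Phi(\bar x)\le\gamma$. In finite dimension the barycenter $\bar x$ lies in $\operatorname{ri}X_0$. A concave function with a minimum in the relative interior is constant, so $\Phi\equiv\gamma$.

For $p,p'\in X_0$ and $t\in[0,1]$, the two functions of $q$
$$U\big(tp+(1-t)p',q\big)-tU(p,q)-(1-t)U(p',q)\qquad\text{and}\qquad\gamma-U(\bar x,q)$$
are continuous and nonnegative on $Y_0$, and have $\nu$-integral zero. They therefore vanish on the support of $\nu$. So almost surely the restriction $\varphi_n$ of $U(\cdot,q_n)$ to $X_0$ is affine, and $\varphi_n(\bar x)=\gamma$.

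The affine functions on $X_0$ form a finite dimensional space. Let $\mathrm{ev}_p$ be evaluation at $p$, an element of its dual. We apply Lemma 4 twice, with
$$\xi_n=\mathrm{ev}_{p_n},\quad z_n=\varphi_n-g_n,\qquad\text{and with}\qquad\xi_n=(\varphi_n,1),\quad z_n=(-\mathrm{ev}_{p_n},\,g_n').$$
The pairings $\langle\xi_n,z_k\rangle$ are $U(p_n,q_k)-g_k$ and $g_k'-U(p_k,q_n)$ respectively. Their sums over $s\le k<n$ are nonnegative by (14) and Jensen's inequality. In the first case $\mathbb Ez_0=\Phi-\gamma=0$. In the second, $\langle\xi_0,\mathbb Ez_0\rangle=\gamma-\varphi_0(\bar x)=0$. Lemma 4 yields
$$g_0'\le U(p_0,q_0)\le g_0\qquad\text{almost surely},$$
and it remains to take expectations. □

*Proof of Theorem B(ii) when one strategy set is finite dimensional.* Exchanging the players if necessary, assume that this set is $X$. Let $c=\max|U|$. By (14), $g_n\le c$ and $g_n'\ge-c$. So the sequence $(p_n,q_n,g_n,g_n')_{n\ge1}$, extended arbitrarily to $n\le0$, is a point of the compact metrizable space
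$$\Omega=\big(X\times Y\times[-\infty,c]\times[-c,\infty]\big)^{\mathbb Z}.$$

Let $C$ be a limit point of $(C_N)$. Along a subsequence with $C_N\to C$, the uniform measures on the first $N$ shifts of this point converge weakly to a shift invariant probability $\Pi$. Each inequality in (14) defines a closed subset of $\Omega$ whose measure tends to $1$. So (14) holds $\Pi$-almost surely for all integers $s<n$. Moreover $\mathbb E_\Pi U(p_0,q_0)=C$.

For every $R>0$ the function $\max(g_0,-R)$ is continuous on $\Omega$, so
$$\mathbb E_\Pi\max(g_0,-R)\ge\liminf_{N\to\infty}\frac{a_{N+1}-a_1}N\ge0.$$
Letting $R\to\infty$ shows that $g_0$ is integrable and $\mathbb E_\Pi g_0\ge0$. Dually, $g_0'$ is integrable and $\mathbb E_\Pi g_0'\le0$.

Proposition 7 applies to almost every ergodic component of $\Pi$. Integrating its first claim gives
$$0\le\mathbb E_\Pi g_0\le\mathbb E_\Pi g_0'\le0.$$
Hence $\mathbb Eg_0=\mathbb Eg_0'$ in almost every component. Integrating its second claim now gives $C=\mathbb E_\Pi g_0=0=w$. □
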